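# Learning Without a Contribution Bound: The Optimal Bias-Variance Trade-off in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When users supply unequal amounts of data, a private learner usually caps each contribution. Amin et al. (2019) bounded the excess risk of this approach for a cap fixed in advance. They left open whether the trade-off can be optimized privately, and whether some other method escapes the error that persists as the dataset grows. We answer both questions for finite hypothesis classes. We give an $\epsilon$-differentially private learner that knows nothing about the users' contributions or about how much their distributions differ. Its guarantee improves on the explicit bound of Amin et al. at every cap simultaneously. For every profile of contributions and every level of between-user variance, we prove a lower bound on all private learners that has the same form, differing only in universal constants. In particular, suppose the heaviest users hold at most half of the data. Then the error that remains with infinite data is $\Theta(\min\{\phi,\sigma\sqrt\phi\})$, where $\sigma^2$ is the between-user variance of the risk and $\phi$ is the share of the $\log(|H|/\delta)/\epsilon$ heaviest users.

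## 1. Introduction

User-level differential privacy limits how much any one person can influence a model. The risk we want to minimize, however, weights people by how much data they generate. The two requirements conflict when a few users are very active, and the conflict is sharpest when those users are also atypical.

Amin et al. (2019) studied the standard compromise: keep at most $\tau$ examples per user and run private empirical risk minimization on what remains. Their main theorem bounds the excess risk by a bias term, a finite sample term and a privacy noise term. It requires $\tau$ to be supplied, although the best value depends on private quantities. It also comes without a lower bound, so it does not say which part of the error is due to privacy and which part is due to capping.

In this paper we determine the optimal trade-off. Our learner tests each hypothesis at all clipping levels at once, and trusts the mildest clipping that gives a decisive answer. It then selects a hypothesis without releasing a clipping level or a risk estimate, so adaptation costs no logarithmic factor. We prove three results.

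- The learner satisfies the three-term bound of Amin et al. at the best cap in hindsight, with absolute values moved inside the bias term. We show that no private learner can do this for the signed bias term.
- It also satisfies a bound in terms of the between-user variance that sharpens both the bias and the noise. This bound is minimax optimal for every profile of contributions.
- The *cost of privacy*, which Amin et al. suspected to be unavoidable, is paid by every private algorithm. We determine its size.

Our results cover arbitrary bounded losses on finite classes, and infinite classes that can be represented by finite ones. Unlike Amin et al., we design the learner instead of wrapping a given one, so we do not recover faster rates that are special to strongly convex losses. We make no claim of computational efficiency and have not optimized constants.

### 1.1. Related Work

Epasto et al. (2020) refined contribution bounding by weighting examples instead of discarding them. Liu et al. (2023) chose the bound privately for histograms. For users who hold equally many examples from a common distribution, Levy et al. (2021) and Ghazi et al. (2023) showed that the privacy error falls with the square root of the contribution. The latter clip each user's score inside the exponential mechanism of McSherry & Talwar (2007), which is also our starting point.

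Unequal contributions have been studied mainly for mean estimation. Zhao et al. (2024) use a Huber loss, with public sample sizes and a common distribution. Cummings et al. (2022) draw the users' means at random from a population. Our weights, which grow first linearly and then as a square root, follow theirs. In our setting a user's behavior may depend arbitrarily on their activity, and this dependence is what creates the bias.

Another line of work adapts to unknown sensitivity by examining subsets of the data (Fang et al., 2022; Linder et al., 2025). Afzali et al. (2026) apply this approach to user-level convex optimization under approximate privacy. When a real value is released under pure privacy, the number of users sacrificed must grow with the size of the output range (Linder et al., 2025). We avoid this by releasing only the hypothesis. Our selection step is related to that of Liu & Talwar (2019), and its analysis uses the threshold shift from the sparse vector technique (Dwork & Roth, 2014).

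The scan over clipping levels is a form of Lepski's method (Lepski, 1991). Our lower bound combines private coupling arguments (Acharya et al., 2021) with a split into a likelihood ratio part and a total variation part, as in Canonne et al. (2019).

## 2. Preliminaries

A dataset $\mathcal S$ is a collection of examples grouped by user. Two datasets are *neighbors* if one is obtained from the other by deleting one user's examples. The number of users and the sizes of their contributions are therefore private.

**Definition 1.** *An algorithm $\mathcal A$ is $\epsilon$-differentially private if $\Pr(\mathcal A(\mathcal S)\in E)\le e^\epsilon\Pr(\mathcal A(\mathcal S')\in E)$ for all neighbors $\mathcal S,\mathcal S'$ and all events $E$.*

Let $H$ be a class of $K\ge2$ hypotheses and let $L:H\times\mathcal Z\to[0,1]$ be a loss. Fix $\epsilon\in(0,1]$ and a failure probability $\delta\in(0,1/2]$. For a sample size $n$, let $\Pi\le K$ be the largest number of distinct loss vectors that $H$ induces on $2n$ examples. Define
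$$d=\log\frac{\Pi}{\delta},\qquad k=\frac1\epsilon\log\frac K\delta .$$
Then $\log 2\le d\le k$ and $k>1$. For binary classifiers, Sauer's lemma gives $d\le \mathrm{VCdim}(H)\log(2n+1)+\log(1/\delta)$. All constants in asymptotic notation are universal.

## 3. A Simple Example

Suppose that one user holds a fraction $\phi\le1/2$ of a very large dataset, and everyone else holds one example. A private learner must essentially ignore the heavy user. How much can that cost?

Say the heavy user's risk differs from everyone else's by $a\le1$. Ignoring this user shifts the overall risk by $\phi a$, and the variance of the risk across users is $a^2\phi(1-\phi)$. If that variance is at most $\sigma^2$, the largest possible shift is
$$B(\phi)=\min\Big\{\phi,\ \sigma\sqrt{\tfrac{\phi}{1-\phi}}\Big\}.$$
We use this definition for all $\phi\in[0,1)$ and set $B(1)=1$.

Compare this with the explicit bound of Amin et al., recalled in (3) below. If the cap removes at least half of the heavy user's data, their bias bound has order $\min\{\sqrt\phi,\sigma\}$. Otherwise their noise term has order at least $k\phi$. For $\sigma=\phi$, their bound is $\Omega(\phi)$ at every cap, whereas $B(\phi)=\Theta(\phi^{3/2})$. We will see that $B(\phi)$ is the right answer.

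## 4. Learning Without a Contribution Bound

Each user casts a vote in $[-1,1]$ on whether the risk of $h$ exceeds a level $y\in[0,1]$. The vote depends on a parameter $\lambda\ge0$, which plays the role of $1/\tau$.

Let $\psi:\mathbb R\to[-1,1]$ be the odd function with derivative $\psi'(x)=\min\{1,(3/2-|x|)_+\}$. This is a smooth clipping function that equals the identity on $[-1/2,1/2]$. Give a user $j$ with examples $z_{j1},\dots,z_{jn_j}$ the weight
$$w_j(\lambda)=\min\{\lambda n_j,\ \sqrt{n_j}/3\}.$$
Let $v_j(\lambda)$ be the smallest $v\ge0$ with $\mathbb E[X\psi(vX)]=w_j(\lambda)$, where $X$ is a sum of $n_j$ independent uniform signs. Lemma 4 shows that it exists. This calibration makes the expected vote respond to a small signal with slope exactly $w_j(\lambda)$.

The total vote is
$$G_h(y,\lambda)=\sum_j\mathbb E_\xi\,\psi\Big(v_j(\lambda)\sum_{i=1}^{n_j}\xi_{ji}\Big),$$
where the $\xi_{ji}\in\{-1,1\}$ are independent with means $L(h,z_{ji})-y$. It is a deterministic function of the data. It is jointly continuous, nonincreasing in $y$, and zero at $\lambda=0$.

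Let $r=Ak$, where $A\ge2$ is a universal constant fixed in Section 8. The following score is large when the path $\lambda\mapsto G_h(y,\lambda)$ rises far before it falls far:
$$s_h(y)=\max_{0\le\lambda\le1/3}\ \min\Big\{G_h(y,\lambda),\ 9r+\min_{0\le\lambda'\le\lambda}G_h(y,\lambda')\Big\}.$$

**Algorithm 1** (Selection at a hidden level).

*Input:* dataset $\mathcal S$ and parameters $\epsilon,\delta$.

1. Let $F_h(y)=e^{-\epsilon s_h(y)/3}$ and $Z(y)=\sum_{h\in H}F_h(y)$.
2. Draw $\eta\sim\mathrm{Exp}(1)$ and set $t=e^{\eta-4\epsilon r/3}$.
3. Let $\hat y$ be the smallest $y\in[0,1]$ with $Z(y)\ge t$, or $1$ if there is none.
4. Return $h_{\rm priv}=h$ with probability $F_h(\hat y)/Z(\hat y)$.

The level $\hat y$ is never released.

## 5. Setting and Main Results

We use the model of Amin et al. Each of $n$ independent examples is generated by drawing a user $j$ from a participation distribution $P=(p_j)$, and then drawing an example from that user's distribution $D^j$. Write $\mathcal L_j(h)=\mathbb E_{z\sim D^j}L(h,z)$ and $\mathcal L(h)=\sum_jp_j\mathcal L_j(h)$.

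Number the observed users so that their counts satisfy $n_1\ge\dots\ge n_N\ge1$, and define
$$q_j=\frac{n_j}n,\qquad \Phi_m=\sum_{j\le m}q_j,\qquad n_\tau=\sum_j\min\{n_j,\tau\},\qquad \bar{\mathcal L}(h)=\sum_jq_j\mathcal L_j(h).$$
The bias of a cap $\tau\ge1$ is
$$b(\tau)=\max_{h\in H}\sum_j\frac{(n_j-\tau)_+}{n_\tau}\,\big|\mathcal L_j(h)-\bar{\mathcal L}(h)\big|.$$
Let $\sigma^2$ be any upper bound on the between-user variance $\max_h\sum_jq_j(\mathcal L_j(h)-\bar{\mathcal L}(h))^2$. The quantity $\mathrm{Var}(H)$ of Amin et al. is one such bound.

**Definition 2.** *For $\gamma>0$, let*
$$T_m(a)=\sum_{j\le m}\min\Big\{\frac{n_ja^2}{d},\ \frac{\sqrt{n_j}\,a}{k},\ \frac1k\Big\},\qquad a_m(\gamma)=\sup\{a\ge0:T_m(a)\le\gamma\},$$
$$\rho_\gamma=\min\Big\{1,\ \sqrt{\frac dn}+\min_{1\le m\le N}\Big[\underbrace{B(\Phi_m)}_{\text{bias}}+\underbrace{\Phi_m\,a_m(\gamma)}_{\text{variance}}\Big]\Big\}.$$

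Informally, $a_m$ is the smallest change in the risk of the $m$ heaviest users that can be detected privately. It is infinite when $m\le\gamma k$. Our main theorem is the following.

**Theorem 1.** *There are universal constants $A$, $\gamma_1$ and $C$ such that Algorithm 1 is $\epsilon$-differentially private and, with probability at least $1-\delta$, satisfies both*
$$\mathcal L(h_{\rm priv})\le\min_{h\in H}\mathcal L(h)+C\min_{\tau\ge1}\Big[b(\tau)+\sqrt{\frac d{n_\tau}}+\frac{k\tau}{n_\tau}\Big]\tag{1}$$
*and*
$$\mathcal L(h_{\rm priv})\le\min_{h\in H}\mathcal L(h)+C\rho_{\gamma_1}.\tag{2}$$
*The same holds conditionally on the counts, with $\bar{\mathcal L}$ in place of $\mathcal L$.*

The second bound is optimal, even against learners that are told the counts and $\sigma$.

**Theorem 2.** *Let $H$ be a class of binary classifiers under the zero-one loss. Suppose it has $K'\ge2$ members that disagree pairwise with probability at least $1/4$ under some distribution $\nu$. Let $\delta\le1/20$ and $\gamma_0=1/2000$, and compute $\rho_{\gamma_0}$ with $d=\log(K'/\delta)$ and $k=d/\epsilon$.*

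*For all counts $n_1\ge\dots\ge n_N$, every $\sigma\ge0$ and every $\epsilon$-differentially private $\mathcal A$, proper or not, there are user distributions with between-user variance at most $\sigma^2$ such that*
$$\Pr\Big(\bar{\mathcal L}(\mathcal A(\mathcal S))\ge\min_{h\in H}\bar{\mathcal L}(h)+c\,\rho_{\gamma_0}\Big)>\delta,$$
*where $c>0$ is universal. The same holds for $\mathcal L$ when users are drawn from a finitely supported $P$, with $np_j$ in place of $n_j$.*

The $K$ coordinate functions on $\{-1,1\}^K$ have $K'=K$. For every class size, the upper and lower bounds for given counts therefore differ only in the leading constant and in the constant $\gamma$. By the Gilbert–Varshamov bound one can always take $\log K'=\Omega(\mathrm{VCdim}(H))$, so the same conclusion holds for every class with $\log|H|=O(\mathrm{VCdim}(H))$.

Theorem 1 extends to infinite classes through probabilistic representations (Beimel et al., 2019). Suppose a data-independent distribution puts mass at least $e^{-R}$ on hypotheses whose risk is within $\zeta$ of optimal. Then $\lceil e^R\log(1/\delta)\rceil+1$ draws from it include such a hypothesis with probability at least $1-\delta$. Running Algorithm 1 on the draws gives (1) and (2) with $k=O((R+\log(1/\delta))/\epsilon)$, an additional error $\zeta$, and failure probability $2\delta$.

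## 6. Understanding the Bounds

For a finite class, the exponential mechanism has privacy noise $O(k\tau/n_\tau)$. With this choice, Theorem 1 of Amin et al. has the form (1) at a single prespecified cap. Its bias term is
$$\max_h\Big|\sum_j\Big(\frac{\min\{n_j,\tau\}}{n_\tau}-q_j\Big)\mathcal L_j(h)\Big|=\max_h\Big|\sum_j\frac{(n_j-\tau)_+}{n_\tau}\big(\mathcal L_j(h)-\bar{\mathcal L}(h)\big)\Big|,$$
which is $b(\tau)$ with the absolute value outside the sum.

No private learner can compete with the best cap for this signed quantity. To see this, fix the counts and let $h_0$ have constant loss $0.54$. Let $h_1$ have

- loss $0.4$ on a quarter of the data, held by users with one example each;
- loss $0.8$ on another quarter, held by users with four examples each;
- loss $u$ on the remaining half, held by a single user.

As $n\to\infty$, the signed bound vanishes at $\tau=1$ if $u=0.36$, and at $\tau=4$ if $u=0.6$. But $\bar{\mathcal L}(h_1)$ is $0.48$ in the first case and $0.6$ in the second. The datasets differ in one user's examples, so a private learner has excess risk $0.06$ on one of them with probability at least $1/(1+e^{2\epsilon})$.

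Amin et al. make their theorem explicit through their Proposition 1, which gives the excess risk bound
$$O\Big(\min\Big\{\sqrt{\log\frac n{n_\tau}},\ \sigma\sqrt{\frac n{n_\tau}}\Big\}+\sqrt{\frac d{n_\tau}}+\frac{k\tau}{n_\tau}\Big).\tag{3}$$
The next corollary, proved in Appendix C, puts (2) in the same terms.

**Corollary 1.** *For every $\tau\ge1$ with $n_\tau\ge8\gamma_1k\tau$, writing $x=(n-n_\tau+k\tau)/n_\tau$,*
$$\rho_{\gamma_1}=O\Big(\min\{x,\sigma\sqrt x\}+\sqrt{\frac d{n_\tau}}+\frac{k\sqrt\tau}{n_\tau}\Big).$$

Let $x_0=n/n_\tau-1$. The first term is at most $\min\{x_0,\sigma\sqrt{x_0}\}+k\tau/n_\tau$, and (3) is $\Omega(1)$ when the condition on $\tau$ fails. Since $\rho_{\gamma_1}\le1$, it follows that (2) is never worse than (3), up to a constant, at any cap.

It is often much better. For small $x_0$, the bias falls from $\min\{\sqrt{x_0},\sigma\}$ to $\min\{x_0,\sigma\sqrt{x_0}\}$. When $\sigma=0$, the privacy noise falls by a factor of $\sqrt\tau$.

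## 7. Cost of Privacy

We now fix $P$ and let $n$ grow. Order the probabilities so that $p_1\ge p_2\ge\cdots$ and write $P_m=\sum_{j\le m}p_j$. In this section $\sigma^2$ bounds the population variance $\max_h\sum_jp_j(\mathcal L_j(h)-\mathcal L(h))^2$.

**Corollary 2.** *Let $\delta\le1/20$, $m=\lfloor\gamma_1k\rfloor+1$ and $\ell=\max\{1,\lfloor k/4\rfloor\}$. For every participation distribution $P$:*

*(a) Almost surely, the limit superior of the error bound in (2) as $n\to\infty$ is at most $C\,B(P_m)$.*

*(b) Let $H$ be as in Theorem 2 with $K'=K$. For every $n$ and every $\epsilon$-differentially private algorithm, some user distributions with variance at most $\sigma^2$ force excess risk at least $B(P_\ell)/16$ with probability greater than $\delta$.*

The proof is in Appendix C. Since $P_m\le(m/\ell)P_\ell$, whenever $P_m\le1/2$ the cost of privacy is
$$\Theta\Big(\min\Big\{P_{\lceil k\rceil},\ \sigma\sqrt{P_{\lceil k\rceil}}\Big\}\Big).$$
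By part (b), the cost is positive for every $P$ and every $\sigma>0$. Thus neither more data nor a different preprocessing method can remove it.

## 8. Proofs

The proof of Theorem 1 uses three lemmas. The first analyzes the selection step.

**Lemma 1.** *Algorithm 1 is $\epsilon$-differentially private. If $\min_hs_h(y^*)\le r$ for some $y^*\in[0,1]$, then $s_{h_{\rm priv}}(y^*)<8r$ with probability at least $1-\delta/2$.*

*Proof.* A user's vote lies in $[-1,1]$ and depends only on that user's data. The score is monotone and $1$-Lipschitz in the supremum norm as a function of the path $G_h(y,\cdot)$. Hence $F_h$ and $Z$ are continuous and nondecreasing in $y$. Their values on neighboring datasets are within a factor $e^{\epsilon_0}$, where $\epsilon_0=\epsilon/3$. By continuity, $Z(\hat y)$ is the median of $Z(0)$, $t$ and $Z(1)$.

Run the algorithm on $\mathcal S$ with noise $\eta$, and on a neighbor $\mathcal S'$ with noise $\eta+\epsilon_0$. Use primes for the second run. If $Z'(y)\ge t'=e^{\epsilon_0}t$ then $Z(y)\ge t$, so $\hat y'\ge\hat y$. Therefore
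$$F'_h(\hat y')\ge F'_h(\hat y)\ge e^{-\epsilon_0}F_h(\hat y).$$
The median formula gives $Z'(\hat y')\le e^{\epsilon_0}Z(\hat y)$. So the conditional probability of each output falls by a factor of at most $e^{2\epsilon_0}$. Shifting $\eta$ reduces its density by a factor $e^{\epsilon_0}$. Integrating over $\eta\ge0$ proves privacy.

For accuracy, note that $e^{3\epsilon_0r}\ge(K/\delta)^2$ because $r\ge2k$. Since $Z(y^*)\ge e^{-\epsilon_0r}$, we have $Z(y^*)\ge t$ unless $\eta>3\epsilon_0r$. This has probability at most $(\delta/K)^2$. Otherwise $\hat y\le y^*$ and $Z(\hat y)\ge t\ge e^{-4\epsilon_0r}$. Any $h$ with $s_h(y^*)\ge8r$ then has $F_h(\hat y)\le e^{-8\epsilon_0r}$, and is returned with probability at most $(\delta/K)^2$. The total failure probability is at most $(K+1)(\delta/K)^2\le\delta/2$. ∎

The second lemma, proved in Appendix A, controls the sampling error at all clipping levels together. Let $M(\lambda)=\sum_jw_j(\lambda)^2/n_j$.

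**Lemma 2.** *There is a universal constant $C_0$ with the following properties. Given the counts, for fixed $y\in[0,1]$ and $\lambda^*>0$, with probability at least $1-\delta/4$,*
$$\max_{h\in H}\max_{\lambda\le\lambda^*}|G_h(y,\lambda)-\mathbb EG_h(y,\lambda)|\le C_0\sqrt{M(\lambda^*)\,d}.$$
*Also, $\max_h|\bar{\mathcal L}(h)-\mathcal L(h)|\le C_0\sqrt{d/n}$ with probability at least $1-\delta/4$ over the counts.*

The third lemma concerns the expected vote. Let $g_j(\mu)=\mathbb E\psi(v_j(\lambda)X)$, where $X$ is a sum of $n_j$ independent signs with mean $\mu$. For $\boldsymbol\mu\in[-1,1]^N$, let $\Gamma_{\boldsymbol\mu}(\lambda)=\sum_jg_j(\mu_j)$. Given the counts, $\mathbb EG_h(y,\lambda)=\Gamma_{\boldsymbol\mu}(\lambda)$ with $\mu_j=\mathcal L_j(h)-y$. The lemma says that the expected vote never points the wrong way before it becomes decisive. Its proof is in Appendix B.

**Lemma 3.** *Let $\gamma_1=1000A$. Let $\boldsymbol\mu\in[-1,1]^N$ have $\sum_jq_j\mu_j=\alpha>0$, and put $\Delta_j=\mu_j-\alpha$. Suppose one of the following holds.*

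*(i) For some $\tau\ge1$,*
$$\alpha\ge\frac{480r\tau}{n_\tau},\qquad\alpha^2\ge\frac{80Ad}{n_\tau},\qquad\sum_j(n_j-\tau)_+|\Delta_j|\le\frac{\alpha n_\tau}{40}.$$

*(ii) For some $1\le m<N$, with $\phi=\Phi_m$,*
$$T_m(\alpha/\phi)>\gamma_1,\qquad\alpha^2\ge\frac{80Ad}{n},\qquad\sum_jq_j\Delta_j^2\le\frac{\alpha^2(1-\phi)}{100\,\phi}.$$

*Then there is $\lambda^*\in(0,1/3]$ such that*
$$\Gamma_{\boldsymbol\mu}\ge0\text{ on }[0,\lambda^*],\qquad\Gamma_{\boldsymbol\mu}(\lambda^*)\ge10r,\qquad M(\lambda^*)\le160\,rk/d.$$
*For given $\alpha$ and $\tau$ (or $m$), the value $\lambda^*$ does not depend on $\boldsymbol\mu$.*

*Proof of Theorem 1.* Privacy is part of Lemma 1. Set $A=\max\{2,160C_0^2\}$ and condition on the counts. Call $\alpha$ *admissible* if the inequalities in (i) or in (ii) hold, with one common $\tau$ or $m$, for all the vectors $\Delta_j=\pm(\mathcal L_j(h)-\bar{\mathcal L}(h))$ with $h\in H$.

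We claim that if $\alpha$ is admissible, then with probability at least $1-3\delta/4$,
$$\bar{\mathcal L}(h_{\rm priv})<\min_h\bar{\mathcal L}(h)+2\alpha.\tag{4}$$
Let $h^*$ minimize $\bar{\mathcal L}$ and let $y^*=\bar{\mathcal L}(h^*)+\alpha$. The claim is trivial if $y^*>1$. Otherwise take $\lambda^*$ from Lemma 3. By Lemma 2, with probability at least $1-\delta/4$, every $G_h(y^*,\lambda)$ with $\lambda\le\lambda^*$ is within $C_0\sqrt{160rk}\le r$ of its mean. Assume this event.

First apply Lemma 3 to $\mu_j=y^*-\mathcal L_j(h^*)$. Each $g_j$ is odd, so $G_{h^*}(y^*,\lambda)\le r$ for $\lambda\le\lambda^*$, and $G_{h^*}(y^*,\lambda^*)\le-9r$. In the definition of the score, the first term is then at most $r$ for $\lambda\le\lambda^*$, and the second is at most $0$ for $\lambda\ge\lambda^*$. Hence $s_{h^*}(y^*)\le r$.

Next let $\bar{\mathcal L}(h)\ge\bar{\mathcal L}(h^*)+2\alpha$, and put $y_h=\bar{\mathcal L}(h)-\alpha\in[y^*,1]$. Apply Lemma 3 to $\mu_j=\mathcal L_j(h)-y_h$. Since $\mathbb EG_h(y^*,\lambda)\ge\mathbb EG_h(y_h,\lambda)$, we get $G_h(y^*,\lambda)\ge-r$ for $\lambda\le\lambda^*$, and $G_h(y^*,\lambda^*)\ge9r$. Hence $s_h(y^*)\ge8r$. Lemma 1 now gives (4).

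It remains to find admissible values. Let $\beta$ be the minimum over $\tau$ in (1). By (i), $C'\beta$ is admissible for a large enough universal $C'$.

Write $\rho=\rho_{\gamma_1}$. Bound (2) is trivial if $\rho\ge1/2$. Otherwise let $m$ attain the minimum in Definition 2, so that $m<N$ and $m>\gamma_1k$. There are two cases.

- If $B(\Phi_m)=\sigma\sqrt{\Phi_m/(1-\Phi_m)}$, then $C'\rho$ is admissible by (ii).
- If $B(\Phi_m)=\Phi_m$, then $\Phi_m<1/2$. Take $\tau=n_m$. Then $n_\tau\ge n/2$, $b(\tau)\le2\Phi_m$ and $k\tau/n_\tau\le2mn_m/n\le2\Phi_m$. Thus $\beta\le4\rho$.

Applying (4) to the smaller admissible value found proves both bounds for $\bar{\mathcal L}$. The second part of Lemma 2 transfers them to $\mathcal L$, since $\sqrt{d/n}\le\beta$, and $\sqrt{d/n}\le\rho$ when $\rho<1$. ∎

## 9. Conclusion

We have characterized the excess risk of user-level private learning with a finite class, for every profile of contributions and every between-user variance. One algorithm attains this risk without a contribution bound and without knowledge of either quantity. The error that survives infinite data is set by the share of the heaviest users and by how atypical they can be. It remains open to obtain the same adaptivity efficiently for convex losses, and to find the corresponding rates under approximate differential privacy.

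## References

Acharya, J., Sun, Z., and Zhang, H. Differentially private Assouad, Fano, and Le Cam. In *ALT*, 2021.

Afzali, M., Ashtiani, H., and Smith, A. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

Amin, K., Kulesza, A., Muñoz Medina, A., and Vassilvitskii, S. Bounding user contributions: A bias-variance trade-off in differential privacy. In *ICML*, 2019.

Beimel, A., Nissim, K., and Stemmer, U. Characterizing the sample complexity of pure private learners. *JMLR*, 2019.

Canonne, C., Kamath, G., McMillan, A., Smith, A., and Ullman, J. The structure of optimal private tests for simple hypotheses. In *STOC*, 2019.

Cummings, R., Feldman, V., McMillan, A., and Talwar, K. Mean estimation with user-level privacy under data heterogeneity. In *NeurIPS*, 2022.

Dwork, C. and Roth, A. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 2014.

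Epasto, A., Mahdian, M., Mao, J., Mirrokni, V., and Ren, L. Smoothly bounding user contributions in differential privacy. In *NeurIPS*, 2020.

Fang, J., Dong, W., and Yi, K. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In *CCS*, 2022.

Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Meka, R., and Zhang, C. User-level differential privacy with few examples per user. In *NeurIPS*, 2023.

Lepski, O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1991.

Levy, D., Sun, Z., Amin, K., Kale, S., Kulesza, A., Mohri, M., and Suresh, A. T. Learning with user-level privacy. In *NeurIPS*, 2021.

Linder, E., Raskhodnikova, S., Smith, A., and Steinke, T. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

Liu, J. and Talwar, K. Private selection from private candidates. In *STOC*, 2019.

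Liu, Y., Suresh, A. T., Zhu, W., Kairouz, P., and Gruteser, M. Algorithms for bounding contribution for histogram estimation under user-level privacy. In *ICML*, 2023.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. In *FOCS*, 2007.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Zhao, P., Lai, L., Shen, L., Li, Q., Wu, J., and Liu, Z. A Huber loss minimization approach to mean estimation under user-level differential privacy. In *NeurIPS*, 2024.

## A. Concentration bounds

We first record the properties of a single vote.

**Lemma 4.** *The function $v_j$ is well defined, continuous and nondecreasing, and $n_jv_j\le\frac43w_j$. The function $g_j$ is odd, nondecreasing and $\frac43w_j$-Lipschitz. Moreover:*

*(a) $|g_j(\mu)-w_j\mu|\le w_j^2\mu^2$.*

*(b) $g_j(\mu)\ge\min\{w_j\mu/2,\ 1/4\}$ for $\mu\ge0$.*

*(c) If $\lambda n_j\le1/3$, then $g_j(\mu)=\lambda n_j\mu$.*

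*Proof.* Write $u=n_j$. The function $\kappa(v)=\mathbb E[X\psi(vX)]$ is continuous, concave and nondecreasing on $v\ge0$, with $\kappa(0)=0$. Since $\psi'(x)\ge1-x^2$ and $\mathbb EX^4\le3u^2$, we have $\kappa(v)\ge vu(1-v^2u)$. So $\kappa(v)\ge\frac34vu$ for $v\le1/(2\sqrt u)$, and at the endpoint this exceeds $\sqrt u/3$. A concave nondecreasing function is strictly increasing below its supremum. The claims about $v_j$ follow.

Oddness of $g_j$ follows from that of $\psi$. The expectation defining $g_j$ is multilinear in the means of the signs. Writing $X_i$ for a sum of $i$ signs of mean $\mu$, and $v=v_j$,
$$g_j'(\mu)=\tfrac u2\,\mathbb E\big[\psi(v(X_{u-1}+1))-\psi(v(X_{u-1}-1))\big]\in[0,uv],$$
$$g_j''(\mu)=\tfrac{u(u-1)}4\,\mathbb E\big[\psi(v(X_{u-2}+2))-2\psi(vX_{u-2})+\psi(v(X_{u-2}-2))\big],$$
with $g_j''=0$ if $u=1$. As $\psi'$ is $1$-Lipschitz, $|g_j''|\le u^2v^2\le2w_j^2$.

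The signs have density $\prod_i(1+\mu\xi_i)$ with respect to uniform signs, so $g_j'(0)=\kappa(v)=w_j$. Taylor's theorem gives (a). For (b), apply (a) at $\min\{\mu,1/(2w_j)\}$ and use monotonicity. For (c), note that $w_j=\lambda u$ and that $\psi(vX)=vX$ for all $v\le\lambda$, so $v_j=\lambda$. ∎

*Proof of Lemma 2.* We use Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6). Suppose the increments of a process $W$ have sub-Gaussian norm bounded by a metric with covering numbers $\mathcal N(\cdot)$ and diameter $D$. Then with probability at least $1-2e^{-u^2}$,
$$\sup_{\lambda,\lambda'}|W(\lambda)-W(\lambda')|=O\Big(\int_0^D\sqrt{\log\mathcal N(x)}\,dx+uD\Big).$$

Let $V(\lambda)=\sum_jn_jv_j(\lambda)^2$ and $V^*=V(\lambda^*)$. By Lemma 4, $V^*\le2M(\lambda^*)$. Draw an independent second sample with the same counts. Then swap each example with its counterpart according to an independent fair coin, which preserves the joint law. Let $W_h(\lambda)$ be the difference between the values of $G_h(y,\lambda)$ on the two resulting samples.

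Condition on everything except the coins. Then $W_h$ has mean zero and $W_h(0)=0$. There are at most $\Pi$ distinct processes $W_h$.

For $v'\le v$, the map $x\mapsto\psi(vx)-\psi(v'x)$ is $\frac32(v-v')$-Lipschitz, because $|\psi'(x)+x\psi''(x)|\le\frac32$ almost everywhere. Replacing an example changes the mean of one sign by at most $1$. By multilinearity, for $\lambda'\le\lambda$, flipping one of user $j$'s coins changes $W_h(\lambda)-W_h(\lambda')$ by at most $3(v_j(\lambda)-v_j(\lambda'))$. The squares of these bounds sum to at most $9(V(\lambda)-V(\lambda'))$.

By McDiarmid's inequality, the increments have sub-Gaussian norm $O(|V(\lambda)-V(\lambda')|^{1/2})$. In the pseudometric $|V(\lambda)-V(\lambda')|^{1/2}$, the interval $[0,\lambda^*]$ has diameter $\sqrt{V^*}$ and $\mathcal N(x)\le1+V^*/x^2$. Dudley's bound therefore gives
$$\mathbb E\exp\Big(\sup_{\lambda\le\lambda^*}\frac{W_h(\lambda)^2}{C_1V^*}\Big)\le2$$
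for a universal $C_1$. Sum over the distinct processes, remove the conditioning, and apply Jensen's inequality to the second sample. This yields
$$\mathbb E\exp\Big(\max_h\max_{\lambda\le\lambda^*}\frac{(G_h(y,\lambda)-\mathbb EG_h(y,\lambda))^2}{C_1V^*}\Big)\le2\Pi.$$
Markov's inequality proves the first claim, since $\log(8\Pi/\delta)\le4d$.

For the second claim, apply the same symmetrization to the empirical risk $\mathcal L_{\mathcal S}$ of the $n$ i.i.d. examples. Hoeffding's inequality gives $\mathbb E\exp(n\max_h(\mathcal L_{\mathcal S}(h)-\mathcal L(h))^2/C_2)\le2\Pi$ for a universal $C_2$. Now $\bar{\mathcal L}$ is the conditional expectation of $\mathcal L_{\mathcal S}$ given the counts. Jensen's inequality gives the same bound for $\bar{\mathcal L}$, and Markov's inequality finishes the proof. ∎

## B. Bias bounds

This appendix proves Lemma 3. Both cases use the following fact. If $\lambda\le ak/d$ for some $a>0$, then since $d\le k$,
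$$\frac{w_j^2}{n_j}\le\min\{\lambda w_j,1\}\le\frac kd\min\{aw_j,1\}.\tag{5}$$

*Proof under (i).* Let $I(\lambda)=\sum_j\min\{\alpha w_j(\lambda),1\}$. For $\lambda\le1/(6\tau)$ we have $w_j\ge\lambda\min\{n_j,\tau\}$. As $\alpha\le1$, this gives $I(\lambda)\ge\lambda\alpha n_\tau$. The assumptions imply
$$\frac{80r}{\alpha n_\tau}\le\min\Big\{\frac1{6\tau},\ \frac{\alpha k}d\Big\}.$$
So there is a first $\lambda^*$ with $I(\lambda^*)=80r$, and it is at most this minimum. By (5), $M(\lambda^*)\le80rk/d$.

Let $\lambda\le\lambda^*$. If $n_j\le2\tau$, then $g_j(\mu_j)=g_j(\alpha)+\lambda n_j\Delta_j$ by Lemma 4(c). For the other users, $g_j(\mu_j)\ge g_j(\alpha)-\frac43\lambda n_j|\Delta_j|$. We also have $\sum_jn_j\Delta_j=0$ and
$$\sum_{j:\,n_j>2\tau}n_j|\Delta_j|\le2\sum_j(n_j-\tau)_+|\Delta_j|\le\frac{\alpha n_\tau}{20}.$$
Together with Lemma 4(b), these give
$$\Gamma_{\boldsymbol\mu}(\lambda)\ge\sum_jg_j(\alpha)-\frac73\cdot\frac{\lambda\alpha n_\tau}{20}\ge\frac{I(\lambda)}4-\frac{7I(\lambda)}{60}\ge\frac{I(\lambda)}8 .$$
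This is nonnegative, and it is at least $10r$ at $\lambda^*$. ∎

*Proof under (ii).* Put $a=\alpha/\phi$ and $\sigma_\mu^2=\sum_jq_j\Delta_j^2$. Measure the signal of the $m$ heaviest users and of the remaining users by
$$I_1(\lambda)=\sum_{j\le m}\min\{aw_j(\lambda),1\},\qquad I_2(\lambda)=\lambda n(1-\phi)\alpha .$$
Let $\lambda^*$ be the first point at which $I_1+I_2=80r$.

*Step 1: the range of $\lambda$.* We have $I_1(ak/d)\ge kT_m(a)/3>80r$, so $\lambda^*\le ak/d$. Also $\lambda^*<1/(3\sqrt{n_m})\le1/3$. Otherwise every $w_j$ with $j\le m$ would be at its maximum, which would give $I_1(\lambda^*)\ge I_1(ak/d)>80r$.

Fix $\lambda\le\lambda^*$. Then $w_j=\lambda n_j$ for all $j\ge m$. Since $T_m\le m/k$, we have $m>1000r$. The inequality $m\min\{aw_m,1\}\le I_1\le80r$ now gives
$$\lambda n_m\le0.08\,\phi/\alpha.\tag{6}$$

*Step 2: users $j>m$.* The sum $\sum_{j>m}q_j\Delta_j$ is the covariance under $q$ of $\Delta_j$ with the indicator of $j>m$. Its absolute value is at most $\sigma_\mu\sqrt{\phi(1-\phi)}\le\alpha(1-\phi)/10$. So $\sum_{j>m}w_j\mu_j\ge0.9I_2$. By (6),
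$$\sum_{j>m}w_j^2\mu_j^2\le\frac{0.08\,\phi}{\alpha}\,\lambda n\big(2\alpha^2(1-\phi)+2\sigma_\mu^2\big)\le0.17I_2 .$$
By Lemma 4(a), these users contribute at least $0.73I_2$ to $\Gamma_{\boldsymbol\mu}$.

*Step 3: negative votes among $j\le m$.* These have total magnitude at most $\frac43\lambda n\sum_{j\le m}q_j(-\mu_j)_+$.

If $\phi\le1/2$, use $(-\mu_j)_+\le|\Delta_j|$ and Cauchy–Schwarz. The sum is then at most $\sigma_\mu\sqrt\phi\le0.15\,\alpha(1-\phi)$.

If $\phi>1/2$, use $(-\mu_j)_+\le\Delta_j^2/(4\alpha)$. The sum is then at most $\alpha(1-\phi)/200$.

In both cases the magnitude is at most $0.2I_2$. Therefore
$$\Gamma_{\boldsymbol\mu}(\lambda)\ge\frac{I_2}2+\sum_{j\le m}\big(g_j(\mu_j)\big)_+.\tag{7}$$

*Step 4: the total vote.* If $\phi\le1/2$, then $I_1\le\lambda n\alpha\le2I_2$, so (7) is at least $(I_1+I_2)/6$.

Suppose $\phi>1/2$, so that $a\le2\alpha$. By Chebyshev's inequality, the users with $\mu_j<\alpha/2$ have $q$-mass at most $4\sigma_\mu^2/\alpha^2\le0.08(1-\phi)$. They account for at most $0.16I_2$ of $I_1$. Every other user has $\mu_j\ge a/4$, so $g_j(\mu_j)\ge\min\{aw_j,1\}/8$ by Lemma 4(b). Thus (7) is at least $I_2/2+(I_1-0.16I_2)/8$.

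In both cases $\Gamma_{\boldsymbol\mu}\ge(I_1+I_2)/8$. This is nonnegative, and it equals $10r$ at $\lambda^*$.

*Step 5: the variance.* By (5), at $\lambda^*$ we have $M\le(k/d)I_1+(\lambda^*/\alpha)I_2$. If $\phi>1/2$, then $\lambda^*/\alpha\le2k/d$ by Step 1. If $\phi\le1/2$, then
$$\frac{\lambda^*}{\alpha}=\frac{I_2}{n(1-\phi)\alpha^2}\le\frac{160r}{n\alpha^2}\le\frac{2k}d .$$
Hence $M(\lambda^*)\le160rk/d$. ∎

## C. Additional bounds

**Lemma 5.** *If $\rho=\rho_\gamma>3\sqrt{d/n}$, then there is $\ell\le N$ such that $B(\Phi_\ell)\ge\rho/3$ and $T_{\ell-1}(a)\le\gamma$, where $a=\rho/(3\Phi_\ell)$.*

*Proof.* Take the smallest $\ell$ with $B(\Phi_\ell)\ge\rho/3$, which exists because $B(1)=1$. If $\ell=1$, then $T_0=0$. Otherwise Definition 2 with $m=\ell-1$ gives $\Phi_{\ell-1}a_{\ell-1}(\gamma)>\rho/3$. Hence $a<a_{\ell-1}(\gamma)$. ∎

*Proof of Corollary 1.* We may assume $\rho=\rho_{\gamma_1}>3\sqrt{d/n}$. Take $\ell$ and $a$ from Lemma 5 and write $\phi=\Phi_\ell$. Then $T_\ell(a)\le\gamma_1+1/k\le2\gamma_1$.

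If $\phi n_\tau\le2(1-\phi)(n-n_\tau)$, then $\phi/(1-\phi)\le2x$. In that case $\rho/3\le B(\phi)\le\min\{2x,\sigma\sqrt{2x}\}$. Otherwise
$$\sum_{j\le\ell}\min\{n_j,\tau\}\ge n\phi-(n-n_\tau)=\phi n_\tau-(1-\phi)(n-n_\tau)\ge\frac{\phi n_\tau}2 .$$
The $j$th term of $T_\ell(a)$ is at least $\min\{n_j,\tau\}$ times $\min\{a^2/d,\ a/(k\sqrt\tau),\ 1/(k\tau)\}$. So at least one of the following holds:
$$\phi a^2\le\frac{4\gamma_1d}{n_\tau},\qquad\phi a\le\frac{4\gamma_1k\sqrt\tau}{n_\tau},\qquad\phi\le\frac{4\gamma_1k\tau}{n_\tau}.$$
Either of the first two bounds $\rho=3\phi a$ as required. Under the third, $\phi\le1/2$, and so $\rho/3\le B(\phi)\le\min\{4\gamma_1x,\sigma\sqrt{8\gamma_1x}\}$. ∎

*Proof of Theorem 2.* Write $\rho=\rho_{\gamma_0}$. If $\rho>3\sqrt{d/n}$, take $\ell$ and $a$ from Lemma 5. Otherwise take $\ell=N$ and $a=\sqrt{\gamma_0}\,\rho/3$. In both cases
$$a\le1,\qquad a^2\Phi_\ell(1-\Phi_\ell)\le\sigma^2,\qquad a\Phi_\ell\ge\sqrt{\gamma_0}\,\rho/3,\qquad T_{\ell-1}(a)\le\gamma_0 .$$

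*The instances.* Let $h_1,\dots,h_{K'}$ be the separated classifiers, with values in $\{-1,1\}$. In instance $i$, every feature vector $x$ is drawn from $\nu$. Its label has conditional mean $ah_i(x)/2$ for users $j\le\ell$, and mean $0$ for the other users. In instance $0$, all labels have conditional mean $0$.

The between-user variance is at most $a^2\Phi_\ell(1-\Phi_\ell)/16\le\sigma^2$. In instance $i\ge1$, any classifier $h$ has excess risk $\frac12a\Phi_\ell\,\nu(h\ne h_i)$. The sets $E_i=\{h:\nu(h\ne h_i)<1/8\}$ are disjoint, and outside $E_i$ the excess risk is at least $a\Phi_\ell/16$. Suppose, for a contradiction, that in each instance $i\ge1$ the output lies in $E_i$ with probability at least $1-\delta$.

Let $Q_i$ be the law of the output in instance $i$ after user $\ell$ is deleted. Privacy gives $Q_i(E_i^c)\le e\delta$. Fix $i\ge1$ with $Q_0(E_i)\le1/K'$.

*Comparing the output laws.* We claim that for $(Q,Q')$ equal to $(Q_i,Q_0)$ or $(Q_0,Q_i)$, and every event $E$,
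$$Q(E)\le\tfrac1{20}+e^{41\gamma_0d}\sqrt{Q'(E)}.\tag{8}$$
Call a user $j<\ell$ *light* if $\sqrt{n_j}\,a\le\epsilon$, and *heavy* otherwise. Since $d=\epsilon k$, the bound on $T_{\ell-1}(a)$ reads
$$\sum_{\text{light}}n_ja^2+\epsilon\sum_{\text{heavy}}\min\{\sqrt{n_j}\,a,1\}\le\gamma_0d .$$
For one example, the $\chi^2$ divergence between the two instances is at most $a^2/3$ in either direction. By Pinsker's inequality, the two laws of user $j$'s data are within total variation distance $\min\{\sqrt{n_j}\,a,1\}$.

Couple each heavy user's data optimally. By Markov's inequality, with probability at least $19/20$ at most $20\gamma_0d/\epsilon$ heavy users differ. Replacing a user takes one deletion and one addition. Hence
$$Q(E)\le\tfrac1{20}+e^{40\gamma_0d}\,\tilde Q(E),$$
where $\tilde Q$ is the output law when only the heavy users are switched to the instance behind $Q'$.

The data behind $\tilde Q$ and $Q'$ differ in law only on the light users. Their likelihood ratio has second moment at most $\prod_{\text{light}}(1+a^2/3)^{n_j}\le e^{\gamma_0d}$. By Cauchy–Schwarz, $\tilde Q(E)\le e^{\gamma_0d}\sqrt{Q'(E)}$, which proves (8).

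*The contradiction.* Apply (8) to $E_i$ in one direction and to $E_i^c$ in the other. Since $1-e\delta-1/20\ge0.81$ and $Q_0(E_i^c)\ge1/2$,
$$0.81\le e^{41\gamma_0d}/\sqrt{K'},\qquad0.45\le e^{41\gamma_0d}\sqrt{e\delta}.$$
Multiplying and using $e^d=K'/\delta$ gives $(K'/\delta)^{0.459}\le4.6$. This is false, because $K'/\delta\ge40$ and $40^{0.459}>5$.

*Random participation.* Define $\ell$, $a$ and the light users with $np_j$ in place of $n_j$, and use the same user identities in all instances. By Jensen's inequality, the expected number of differing heavy users is at most $\sum_{\text{heavy}}\min\{\sqrt{np_j}\,a,1\}$. The second moment is at most $(1+\frac{a^2}3\sum_{\text{light}}p_j)^n\le e^{\gamma_0d}$. The rest of the argument is unchanged. ∎

*Proof of Corollary 2.* (a) If $P_m=1$, the claim is trivial. Otherwise, the empirical user frequencies converge to $P$ in $\ell_1$ almost surely. So $\Phi_m\to P_m$ and $n_m\to\infty$, and the between-user variance converges to its population value. Since $d\le k$, we have $T_m(1/\sqrt{n_m})=m/k>\gamma_1$. Hence $a_m(\gamma_1)\le1/\sqrt{n_m}\to0$. Also $\sqrt{d/n}\to0$, which proves the claim.

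(b) Use the instances above with the stated $\ell$ and with $a=B(P_\ell)/P_\ell$. Their variance is at most $\sigma^2$, and outside $E_i$ the excess risk is at least $B(P_\ell)/16$. After users $1,\dots,\ell$ are deleted, the output law $Q$ does not depend on the instance. Choose $i$ with $Q(E_i)\le1/K$.

If the output in instance $i$ lay in $E_i$ with probability at least $1-\delta$, group privacy would give
$$\tfrac12\le e^{\epsilon\ell}\delta\qquad\text{and}\qquad K(1-\delta)\le e^{\epsilon\ell}.$$
For $\ell=1$, the first inequality is false. For $\ell\le k/4$, their product gives $\sqrt{K/\delta}\le2/(1-\delta)$, which is false because $K/\delta\ge40$. ∎
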